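# Pareto recurrence and minimal skewness of extreme regression tail moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Among regularly varying tails, the limit of the Regression Conditional Tail Skewness (RCTS) is smallest for the extreme-value index $\gamma_0\simeq0.2873$. We show that no irregular tail does better, and that a general phenomenon lies behind this. If a loss belongs to no maximum domain of attraction, then, along a sequence of levels $\alpha\to0$, its first four conditional tail moments are *exactly* those of a generalized Pareto law. This only requires a finite moment of order $4+\varepsilon$ or, for a bounded loss, a finite negative moment of the distance to the endpoint. Likewise, if the quantile function is not regularly varying, any three tail moments of positive orders are those of a Pareto law infinitely often, provided a moment of higher order is finite. The numbers four and three are optimal. For every positive loss with a finite third moment, the upper limit of the RCTS is at least $\rho_*\simeq30.67$, with equality only for regularly varying tails of index $\gamma_0$. We find the sharp correction to this bound on long finite ranges of levels. The analogous constant for the tail kurtosis is about $1.785$, assuming a finite fourth moment and no atom at the endpoint.

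**Keywords:** Conditional tail moment, Conditional tail skewness, Generalized Pareto distribution, Domain of attraction, Moment-ratio diagram.

**AMS 2000 subject classification:** 60G70, 62G32, 60E15.

## 1 Introduction

The losses exceeding a Value at Risk are commonly summarized by a few moments. In the presence of a covariate, these are the Regression Conditional Tail Moments (RCTM) of El Methni, Gardes and Girard [7]. They yield regression versions of the conditional tail variance [15] and of the conditional tail skewness [12]. In [8, Corollary 1], the same authors prove that, under a von Mises-type condition with extreme-value index $\gamma\in(0,1/3)$, the RCTS of level $\alpha$ converges as $\alpha\to0$ to
$$\rho_2(\gamma)=\frac{(1-\gamma)^3(1-2\gamma)^{3/2}}{\gamma^3(1-3\gamma)}.$$
They notice that $\rho_2$ has an interior minimum at $\gamma_0\simeq0.2873$, and interpret $\gamma_0$ as the index of the least asymmetric tail. Their comparison only involves regular tails. Could a lattice or oscillating tail keep its RCTS below $\rho_2(\gamma_0)$ by a fixed margin? More generally, can the tail moments of a loss avoid the Pareto values at all extreme levels?

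The closest results known to us are of two kinds. First, Karamata's theorem [3], the moment criteria of de Haan [10] and of Balkema and de Haan [1], and the converses for the mean excess plot in [9] deduce a domain of attraction from tail moments. They assume that some ratio converges. Second, the sharp reverse Hölder inequality of D'Apuzzo and Sbordone [6] assumes no convergence and has power functions as extremals, but it concerns the ratio of two moments. On the applied side, comparing moment ratios with a Pareto curve is a familiar diagnostic [5], and its L-moment version is used to select thresholds [14]; see [2] for a review.

This work answers both questions without any smoothness or convergence assumption. Under weak moment conditions, a tail whose moment ratios eventually stay on one side of the Pareto curve, *whichever side*, is necessarily regular. An irregular tail must therefore cross the curve infinitely often. As applications, we obtain the least asymptotic skewness and kurtosis and identify the tails attaining them. The proofs construct one monotone quantity for each side of the curve. They also use two classical ideas, the counting of sign changes [13] and the Lyapunov method.

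Section 2 introduces the defects measuring the departure from the Pareto families. The main results are stated in Section 3 and applied in Section 4. An example is worked out in Section 5. All proofs are in the Appendix.

## 2 Regression tail moments and Pareto defects

Let $Y$ be a positive loss and $X$ a covariate. We fix a value $x$, work under the law of $Y$ given $X=x$, and drop $x$ from the notation. Let $\bar F=1-F$ be the survival function, $y^*\in(0,\infty]$ the right endpoint, and $q(\alpha)=\inf\{t:\bar F(t)\le\alpha\}$ the Regression Value at Risk of level $\alpha\in(0,1)$. With $U$ uniform on $(0,1)$, put $Y_\alpha=q(\alpha U)$ and
$$m_r(\alpha)=\mathrm{RCTM}_r(\alpha)=\mathbb E\,Y_\alpha^r,\qquad \mathrm{RCTS}(\alpha)=\frac{m_3(\alpha)}{(m_2(\alpha)-m_1^2(\alpha))^{3/2}}\in(0,\infty].$$
If $F$ is continuous, $Y_\alpha$ has the law of $Y$ given $Y>q(\alpha)$, and these are the definitions of [8]. Otherwise, a fraction of the atom at $q(\alpha)$ is included, as is usual for the expected shortfall. Note that the numerator of the RCTS is not centred. The next condition ensures that no $Y_\alpha$ is degenerate.

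**(A.1)** $Y$ has no atom at $y^*$.

**Three moments.** A Pareto law is the law of $\lambda U^{-\gamma}$ with $\lambda,\gamma>0$. Fix $0<a<b<c$, assume (A.1) and $\mathbb EY^c<\infty$, and let $u=m_b/m_a^{b/a}$ and $w=m_c/m_a^{c/a}$. The Pareto values of these ratios are
$$u_P(\gamma)=\frac{(1-a\gamma)^{b/a}}{1-b\gamma}\quad(\gamma<1/b),\qquad w_P(\gamma)=\frac{(1-a\gamma)^{c/a}}{1-c\gamma}\quad(\gamma<1/c).$$
The function $u_P$ is an increasing diffeomorphism from $(0,1/b)$ onto $(1,\infty)$. With $g=u_P^{-1}(u)$, define
$$D_3(\alpha)=(1-cg)\,w-(1-ag)^{c/a}.$$
Then $D_3(\alpha)=0$ if and only if $m_a(\alpha)$, $m_b(\alpha)$, $m_c(\alpha)$ are the moments of a Pareto law.

**Four moments.** A generalized Pareto (GP) law is the law of $\ell+\lambda(U^{-\gamma}-1)/\gamma$ with $\ell,\gamma\in\mathbb R$ and $\lambda>0$. Such expressions are extended by continuity at $\gamma=0$. In terms of $\zeta=\sqrt{1-2\gamma}$, its standardized central moments of orders three and four are
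$$s_P(\zeta)=\frac{2\zeta(3-\zeta^2)}{3\zeta^2-1}\quad(\gamma<1/3),\qquad k_P(\zeta)=\frac{\zeta^4+4\zeta s_P(\zeta)}{2\zeta^2-1}\quad(\gamma<1/4).$$
The function $s_P$ is a decreasing diffeomorphism from $(1/\sqrt3,\infty)$ onto $\mathbb R$. Assume (A.1) and $\mathbb EY^4<\infty$, and let $s(\alpha)$ and $k(\alpha)$ be the standardized central moments of $Y_\alpha$ of orders three and four. With $\zeta=s_P^{-1}(s)$, define
$$D_4(\alpha)=(2\zeta^2-1)\,k-\zeta^4-4\zeta s .$$
This defect is negative if $2\zeta^2\le1$, and has the sign of $k-k_P(\zeta)$ otherwise. Thus $D_4(\alpha)=0$ if and only if $m_1(\alpha),\dots,m_4(\alpha)$ are the moments of a GP law. Both defects are continuous in $\alpha$.

## 3 Main results

We say that a function of $\alpha$ *keeps its sign* if, on some interval $(0,\alpha_0)$, it is either everywhere nonnegative or everywhere nonpositive.

**Theorem 1** *Let $0<a<b<c$. Suppose (A.1) holds and $\mathbb EY^{c+\varepsilon}<\infty$ for some $\varepsilon>0$. If $D_3$ keeps its sign, then $q$ is regularly varying at $0$ with index $-\gamma$ for some $\gamma\in[0,1/c)$.*

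*Hence, if $q$ is not regularly varying, there are levels $\alpha_n\to0$ at each of which the RCTM of orders $a,b,c$ are exactly those of a Pareto law.*

The location-invariant version involves the maximum domains of attraction $\mathrm{MDA}(\gamma)$, with $\gamma$ of any sign. It uses the following condition, which implies (A.1).

**(A.2)** For some $\varepsilon>0$, either $y^*=\infty$ and $\mathbb EY^{4+\varepsilon}<\infty$, or $y^*<\infty$ and $\mathbb E(y^*-Y)^{-\varepsilon}<\infty$.

**Theorem 2** *Suppose (A.2) holds. If $D_4$ keeps its sign, then $F\in\mathrm{MDA}(\gamma)$ for some $\gamma<1/4$.*

*Hence, if $F$ is in no maximum domain of attraction, there are levels $\alpha_n\to0$ at each of which the RCTM of orders $1,2,3,4$ are exactly those of a GP law.*

The matching law may depend on $n$. Theorem 2 is a sufficient condition for attraction which involves neither a density nor a limit. It also shows that a perfect skewness–kurtosis fit at a selected level does not establish attraction: under (A.2), every law that is *not* attracted has infinitely many such levels. Neither theorem extends to one more moment.

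**Proposition 1** *(i) For any four distinct positive orders, there is a continuous law with a finite moment of higher order, whose quantile function is not regularly varying, and whose four RCTM are at no level those of a Pareto law.*

*(ii) There is a continuous law satisfying (A.2), in no maximum domain of attraction, whose first five RCTM are at no level those of a GP law.*

The two theorems reduce extremal problems over all tails to one-dimensional problems.

**Corollary 1** *Let $\Psi:\mathbb R^2\to\mathbb R$ be continuous. Under (A.1) and the moment condition of Theorem 1,*
$$\limsup_{\alpha\to0}\Psi(u(\alpha),w(\alpha))\ge\inf_{0<\gamma<1/c}\Psi(u_P(\gamma),w_P(\gamma)).$$
*Under (A.2),*
$$\limsup_{\alpha\to0}\Psi(s(\alpha),k(\alpha))\ge\inf_{\zeta>1/\sqrt2}\Psi(s_P(\zeta),k_P(\zeta)).$$

## 4 Applications

For the RCTS (Paragraph 4.1) and the tail kurtosis (Paragraph 4.2), the extra moment conditions can be removed and the cases of equality determined.

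### 4.1 Minimal tail skewness

For $\theta>3$, let $\rho(\theta)=\rho_2(1/\theta)=(\theta-1)^3(\theta-2)^{3/2}\theta^{-1/2}/(\theta-3)$. Then
$$\frac{d\log\rho}{d\theta}=\frac{3(\theta^3-5\theta^2+5\theta+1)}{\theta(\theta-1)(\theta-2)(\theta-3)}.\tag{1}$$
The cubic is negative at $3$ and increasing on $(3,\infty)$. Thus $\rho$ decreases from $+\infty$ to its minimum $\rho_*\simeq30.67$, reached at $\theta_0=1/\gamma_0\simeq3.4812$, and then increases to $+\infty$.

**Theorem 3** *Suppose only that $\mathbb EY^3<\infty$, and let $M_0=\limsup_{\alpha\to0}\mathrm{RCTS}(\alpha)$.*

*(i) $M_0\ge\rho_*$, with equality if and only if $q$ is regularly varying at $0$ with index $-\gamma_0$.*

*(ii) If $M_0<\infty$ and $\gamma_-\le\gamma_+$ are the solutions of $\rho_2(\gamma)=M_0$ in $(0,1/3)$, then*
$$\gamma_-\le\liminf_{\alpha\to0}\frac{\log q(\alpha)}{\log(1/\alpha)}\le\limsup_{\alpha\to0}\frac{\log q(\alpha)}{\log(1/\alpha)}\le\gamma_+ .$$

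Each bound in (ii) is attained by a Pareto law. To treat a finite range of levels, let
$$r(L)=\inf\ \sup\{\mathrm{RCTS}(\alpha):\ \alpha_0e^{-L}\le\alpha\le\alpha_0\},$$
where the infimum is over all $\alpha_0\in(0,1)$ and all positive losses with a finite third moment.

**Theorem 4** *As $L\to\infty$,*
$$r(L)=\rho_*\left(1-\frac{\pi^2\Lambda+o(1)}{L^2}\right),\qquad \Lambda=\frac{6\theta_0(\theta_0^2-2\theta_0-1)^2}{(\theta_0-1)(\theta_0-2)(\theta_0-3)(3\theta_0^2-10\theta_0+5)}\simeq31.2 .$$

The correction comes from a slow passage near a double root, as in de Bruijn's finite form of Carleman's inequality [4]. Since $\pi^2\Lambda\simeq308$, the bound $\rho_*$ is approached very slowly in terms of $\alpha$.

### 4.2 Minimal tail kurtosis

With $v=\zeta^2>1/2$,
$$k_P=\frac v2-\frac{13}{12}+\frac{81}{4(2v-1)}-\frac{64}{3(3v-1)}.$$
This is strictly convex in $v$ because $3v-1>\frac32(2v-1)$. It has a unique minimum $k_*\simeq1.785$, reached for the index $\gamma_1\simeq-1.129$.

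**Theorem 5** *Suppose (A.1) holds and $\mathbb EY^4<\infty$. Then $\limsup_{\alpha\to0}k(\alpha)\ge k_*$, with equality if and only if $F\in\mathrm{MDA}(\gamma_1)$.*

The optimal losses thus have a finite frontier. The uniform law, whose tail kurtosis is $9/5$, is not among them.

## 5 Illustration on a lattice law

The geometric law $\mathbb P(Y=j)=2^{-j}$, $j\ge1$, is a classical example outside all domains of attraction. For $n\ge1$ and $\alpha=2^{-n}/p$ with $p\in(1/2,1]$, the first four moments of $Y_\alpha-n$ are $2p$, $6p$, $26p$ and $150p$. This gives the following values.

| $\alpha$ | $s(\alpha)$ | $k(\alpha)$ | $D_4(\alpha)$ |
|---|---|---|---|
| $2^{-n}$ | $3/\sqrt2$ | $19/2$ | $\simeq-0.48$ |
| $\frac43\,2^{-n}$ | $16/9$ | $73/9$ | $\simeq0.87$ |

Four tail moments are therefore exactly GP at least twice each time the level is halved. Yet every $Y_\alpha$ has an atom of mass at least $1/3$, so the tail laws themselves never approach the GP family.

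## 6 Appendix: Proofs

### 6.1 Preliminary results

We use the following standard facts.

**(F1)** If $q$ is regularly varying with index $-\gamma$ and $0\le r\gamma<1$, then $m_r\sim q^r/(1-r\gamma)$. If $\bar F$ is regularly varying with index $-\theta<0$, then $q$ is regularly varying with index $-1/\theta$. If $\bar F(yt)/\bar F(t)\to0$ for every $y>1$, then $q$ is slowly varying [3, Sections 1.5 and 2.4].

**(F2)** If $\varphi$ is monotone and $\int_t^\infty\varphi$ is regularly varying with index $-\eta<0$, then $t\varphi(t)\sim\eta\int_t^\infty\varphi$ [3, Section 1.7].

**(F3)** $F\in\mathrm{MDA}(\gamma)$ if and only if $(q(\alpha e^{-y})-q(\alpha))/\lambda(\alpha)\to(e^{\gamma y}-1)/\gamma$ for some positive function $\lambda$ and all $y$. Equivalently, $\bar F(t+y\chi(t))/\bar F(t)\to(1+\gamma y)^{-1/\gamma}$ as $t\uparrow y^*$, for some positive $\chi$ and all $y$ with $1+\gamma y>0$. In that case, for each $\varepsilon>0$, one has $|q(\alpha v)-q(\alpha)|\le C\lambda(\alpha)v^{-\max(\gamma,0)-\varepsilon}$ for small $\alpha$ and all $v\in(0,1)$ [11, Theorems 1.1.6 and B.2.18].

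**(F4)** Let $G$ be a survival function, twice differentiable with negative derivative near its endpoint. If the derivative of $\chi=-G/(dG/dt)$ tends to $\eta\in\mathbb R$, then $G(t+y\chi(t))/G(t)\to(1+\eta y)^{-1/\eta}$ whenever $1+\eta y>0$ [11, Theorems 1.1.6 and 1.1.8].

A prime denotes differentiation with respect to $\tau=\log(1/\alpha)$, and functions of $\alpha$ are also viewed as functions of $\tau$. The finite moments are locally Lipschitz in $\tau$ and satisfy
$$m_r'=m_r-q^r\quad\text{a.e.}\tag{2}$$
A dot denotes differentiation with respect to $\log t$, where $t$ is a threshold. A pair $(t,\alpha)$ is called *compatible* if $0<t<y^*$ and $\bar F(t)\le\alpha\le\bar F(t-)$. In that case $Y_\alpha\ge t$, and $\mathbb P(Y_\alpha>y)=\bar F(y)/\alpha$ for $y\ge t$.

**Lemma 1** *Let $G$ and $H$ be GP survival functions, $G$ having left endpoint $0$. For $p,\beta>0$, let*
$$\Delta(dy)=\beta\,\delta_0(dy)+\big(\mathbb I\{y<0\}+pG(y)\mathbb I\{y\ge0\}-H(y)\big)\,dy .$$
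*There are $0\le y_1\le y_2\le y_3\le\infty$ such that $\Delta$ is nonnegative on $(-\infty,y_1]$ and $(y_2,y_3)$, and nonpositive on $(y_1,y_2)$ and $(y_3,\infty)$. If $G$ and $H$ both have index $0$, one can take $y_3=\infty$.*

**Proof.** Clearly $\Delta\ge0$ on $(-\infty,0]$. Let $\bar y$ be the smaller of the two right endpoints. If $\bar y\le0$, then $\Delta\ge0$ everywhere. Otherwise, on $(0,\bar y)$, $\Delta$ has the sign of $\psi=\log(pG/H)$, whose derivative is the hazard rate of $H$ minus that of $G$.

Before the left endpoint of $H$, this derivative is negative. After it, both reciprocal hazard rates are affine, so the derivative changes sign at most once, and never if both indices are $0$. Hence $\psi$ is successively nonincreasing, nondecreasing and nonincreasing on three possibly empty intervals. The third can be taken empty if both indices are $0$. This gives the sign pattern on $(0,\bar y)$.

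If $\bar y<\infty$ and exactly one of $G,H$ vanishes at $\bar y$, then $\psi\to\pm\infty$ and the last sign persists beyond $\bar y$. If both vanish there, $\Delta$ is zero beyond $\bar y$. ∎

Replacing $Y$ by $Y^a$, we may take $a=1$ in all that concerns $D_3$. For $0<t<y^*$, let $B_r(t)=\int_1^\infty y^{r-1}\bar F(ty)\,dy$, and consider the divided differences in $r$
$$J_1=B_1,\qquad J_2=B[1,b],\qquad J_3=B[1,b,c].$$
Then $J_i(t)=\int_1^\infty\omega_i(y)\bar F(ty)\,dy$, where the divided differences $\omega_i(y)$ of $r\mapsto y^{r-1}$ are positive for $y>1$. Since $\dot B_r=-rB_r-\bar F$ a.e.,
$$\dot J_1=-J_1-\bar F\ \text{ a.e.},\qquad \dot J_2=-bJ_2-J_1,\qquad \dot J_3=-cJ_3-J_2.\tag{3}$$
The function $R=J_2/J_3$ is continuously differentiable. We put $\theta=c+R$.

**Lemma 2** *Suppose (A.1) holds and $\mathbb EY^c<\infty$.*

*(i) If $0<\bar F(t)<1$ and $\dot R(t)<0$, then $D_3(\bar F(t))>0$.*

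*(ii) If $y^*=\infty$ and $R(t)\to R_\infty\in(0,\infty]$, then $q$ is regularly varying with index $-1/(c+R_\infty)$.*

**Proof.** (i) Let $\alpha=\bar F(t)$, and define $p,\beta$ by $\alpha p=(\theta-1)(\theta-b)J_2$ and $\alpha\beta=J_1-(\theta-b)J_2$. By (3), $\alpha\beta=-J_2\dot R/R>0$. Comparing divided differences gives
$$B_r/\alpha=\beta+p/(\theta-r),\qquad r\in\{1,b,c\}.$$
Let $\tilde Y$ be the Pareto variable, of index $g$, with the same moments of orders $1$ and $b$ as $Y_\alpha$. Apply Lemma 1 with $G(y)=e^{-\theta y}$ and $H$ the survival function of $\log(\tilde Y/t)$. Since $m_r/t^r=1+rB_r/\alpha$,
$$r\int e^{ry}\Delta(dy)=t^{-r}(m_r-\mathbb E\tilde Y^r),\qquad r\in\{1,b,c\}.$$
Put $v=e^{(b-1)y}$ and $v_i=e^{(b-1)y_i}$. The measure $e^y\Delta(dy)$ annihilates affine functions of $v$. As $\beta>0$, it has a nonzero negative part, so $y_1<y_2$. If $y_2=\infty$, the integral of $v_1-v$ would be positive, which is impossible. Thus $y_2<\infty$, so $H\le pG$ near infinity and $g\le1/\theta<1/c$.

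The strictly convex function $v^{(c-1)/(b-1)}$, minus its affine interpolant at $v_1$ and $v_2$, has the sign of $\Delta$. Its integral against $e^y\Delta(dy)$ is therefore positive. This means that $m_c>\mathbb E\tilde Y^c$, that is, $D_3(\alpha)>0$.

(ii) Suppose $R_\infty<\infty$. Since $\dot J_3=-\theta J_3$, both $J_3$ and $J_2=RJ_3$ are regularly varying with index $-(c+R_\infty)$. By (3),
$$t^bJ_2(t)=\int_t^\infty y^{b-2}\,[yJ_1(y)]\,dy,\qquad tJ_1(t)=\int_t^\infty\bar F(y)\,dy .$$
Apply (F2) to the first integral, in the variable $y^{b-1}$, and then to the second. It follows that $J_1$ and $\bar F$ are regularly varying with that same index, and (F1) concludes.

Suppose $R_\infty=\infty$. As $\omega_2$ is bounded on $(1,2]$ and $\omega_2/\omega_3$ is bounded on $[2,\infty)$, we have $J_2\le C(\bar F+J_3)$. Hence $J_3=o(\bar F)$. Since $J_3(t)\ge\bar F(yt)\int_1^y\omega_3$ for every $y>1$, (F1) shows that $q$ is slowly varying. ∎

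On the other side of the Pareto curve, the monotone quantity is
$$\Phi_3(g,w)=(1-bg)^{c/b}\,w+c\int_0^g(1-y)^{c-1}(1-by)^{c/b-1}dy .$$

**Lemma 3** *If (A.1) holds and $\mathbb EY^c<\infty$, then $\Phi_3'\ge(1-bg)^{c/b}D_3$ a.e.*

**Proof.** Let $\xi=q/m_1\in(0,1)$. By (2), $(\log m_1)'=1-\xi$, $u'=\mathcal U(\xi)$ and $w'=\mathcal W(\xi)$, where
$$\mathcal U(y)=u(by-b+1)-y^b,\qquad \mathcal W(y)=w(cy-c+1)-y^c.\tag{4}$$
Note that $\mathcal U(1-g)=0$ and $\mathcal W(1-g)=D_3$. On $(0,1]$ we have $\partial_y\mathcal U>0$, and the derivative of
$$h(y)=\frac{\partial_y\mathcal W}{\partial_y\mathcal U}=\frac{c(w-y^{c-1})}{b(u-y^{b-1})}$$
has the sign of
$$\frac{wy^{1-c}-1}{c-1}-\frac{uy^{1-b}-1}{b-1}=\mathbb E\left[Z\left(\frac{(Z/y)^{c-1}-1}{c-1}-\frac{(Z/y)^{b-1}-1}{b-1}\right)\right],\qquad Z=\frac{Y_\alpha}{m_1}.$$
This is nonnegative because $(v^r-1)/r$ is nondecreasing in $r$ for each $v>0$. Therefore
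$$w'-h(1-g)\,u'-D_3=\int_{1-g}^{\xi}\big(h(y)-h(1-g)\big)\,\partial_y\mathcal U\,dy\ge0 .$$
Differentiating $u(1-bg)=(1-g)^b$ gives $h(1-g)u'=c(w-(1-g)^{c-1})g'/(1-bg)$. Hence $\Phi_3'=(1-bg)^{c/b}(w'-h(1-g)u')$, and the result follows. ∎

We turn to four moments. Let $A_j(t)=\mathbb E(Y-t)_+^j/j!$ for $j\ge1$ and $A_0=\bar F$, so that the right derivative of $A_j$ is $-A_{j-1}$. For $t<y^*$, put $T=A_2A_4/A_3^2$.

**Lemma 4** *Suppose (A.1) holds and $\mathbb EY^4<\infty$. Then $T>3/4$. If $0<\bar F(t)<1$ and $D_4(\bar F(t))\ge0$, then $dT/dt\ge0$ at $t$.*

**Proof.** The first claim is the Cauchy–Schwarz inequality, which is strict under (A.1). Let $\alpha=\bar F(t)$. There is a unique $\gamma<1/4$ with $T=(1-3\gamma)/(1-4\gamma)$, and there are then $p,\lambda>0$ and $\beta\in\mathbb R$ such that
$$\frac{A_j}{\alpha}=\frac{p\lambda^j}{(1-\gamma)\cdots(1-j\gamma)}+\beta\,\mathbb I\{j=1\},\qquad j=1,\dots,4 .$$
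It follows that
$$\frac{d\log T}{dt}=-\frac{A_1}{A_2}+2\frac{A_2}{A_3}-\frac{A_3}{A_4}=-\frac{\alpha\beta}{A_2}.$$
Suppose $\beta>0$. Let $\tilde Y$ be the GP variable with the same first three moments as $Y_\alpha$. It has a finite fourth moment, since $D_4(\alpha)\ge0$. Apply Lemma 1 with $G$ of scale $\lambda$ and index $\gamma$, and with $H$ the survival function of $\tilde Y-t$. Then
$$j\int y^{j-1}\Delta(dy)=\mathbb E(Y_\alpha-t)^j-\mathbb E(\tilde Y-t)^j,\qquad j=1,\dots,4 .$$
So $\Delta$ annihilates polynomials of degree at most two. In particular, its negative part, which is absolutely continuous, is nonzero. The polynomial $\prod_{i:\,y_i<\infty}(y_i-y)$ has the sign of $\Delta$, hence a positive integral. Its degree must be three, and so $\int y^3\Delta(dy)<0$. This means $k<k_P(\zeta)$, contradicting $D_4(\alpha)\ge0$. ∎

The counterpart of $\Phi_3$ is the following function, in which the integral converges at its lower limit:
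$$\Phi_4(\zeta,k)=(3\zeta^2-1)^{4/3}k-8\int_{1/\sqrt3}^{\zeta}(y^3+s_P(y))(3y^2-1)^{1/3}dy .$$
Let $\sigma^2=m_2-m_1^2$ and $z=(m_1-q)/\sigma>0$. From (2), almost everywhere,
$$m_1'=z\sigma,\qquad(\log\sigma)'=\frac{1-z^2}2,\qquad s'=\mathcal S(z),\qquad k'=\mathcal K(z),\tag{5}$$
where
$$\mathcal S(y)=y^3+\tfrac32sy^2-3y-\tfrac s2,\qquad \mathcal K(y)=(2y^2-1)k-y^4-4sy .$$
Note that $\mathcal S(\zeta)=0$ and $\mathcal K(\zeta)=D_4$. Let $z_0$ be the positive root of $y^2+sy-1$, and recall Pearson's inequality $k\ge1+s^2$.

**Lemma 5** *Suppose (A.1) holds and $\mathbb EY^4<\infty$.*

*(i) One has $z\ge z_0$ and, almost everywhere,*
$$\Phi_4'\le(3\zeta^2-1)^{4/3}\Big(D_4-\tfrac13(z-\zeta)^4\Big).\tag{6}$$

*(ii) If $(s,k)\to(s_P(\zeta_\infty),k_P(\zeta_\infty))$ with $\zeta_\infty>1/\sqrt2$, then $F\in\mathrm{MDA}(\gamma)$ with $\gamma=(1-\zeta_\infty^2)/2$.*

**Proof.** (i) The variable $Z=(Y_\alpha-m_1)/\sigma$ satisfies $Z\ge-z$. Hence $0\le\mathbb E[(Z+z)(Z-1/z)^2]=z+s-1/z$, that is, $z\ge z_0$. Also $\zeta>z_0$, because $\zeta^2+s\zeta-1=(\zeta^2+1)^2/(3\zeta^2-1)$.

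For $y>z_0$, we have $\partial_y\mathcal S=3(y^2+sy-1)\ge3(y-z_0)^2$ and
$$h(y):=\frac{\partial_y\mathcal K}{\partial_y\mathcal S}=\frac43\left(s-y+\frac{k-1-s^2}{y+s-1/y}\right).$$
By Pearson's inequality, $\partial_yh\le-4/3$. Consequently,
$$k'-h(\zeta)s'-D_4=\int_\zeta^z(h(y)-h(\zeta))\,\partial_y\mathcal S\,dy\le-4\int_\zeta^z(y-\zeta)(y-z_0)^2dy\le-\tfrac13(z-\zeta)^4,$$
where the last step uses $z_0\le\min(z,\zeta)$. Differentiating the relation $\mathcal S(\zeta)=0$ gives $h(\zeta)s'=-8(k\zeta-\zeta^3-s)\zeta'/(3\zeta^2-1)$. Thus $\Phi_4'=(3\zeta^2-1)^{4/3}(k'-h(\zeta)s')$, which proves (6).

(ii) Here $\Phi_4$ converges and $D_4\to0$. Integrating (6) shows that $z(\tau+\cdot)\to\zeta_\infty$ in $L^4_{\rm loc}(\mathbb R)$. By (5), locally uniformly in $y$,
$$\frac{\sigma(\tau+y)}{\sigma(\tau)}\to e^{\gamma y},\qquad\frac{m_1(\tau+y)-m_1(\tau)}{\sigma(\tau)}\to\zeta_\infty\frac{e^{\gamma y}-1}{\gamma}.$$
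Since $q=m_1-z\sigma$,
$$\frac{q(\tau+y)-m_1(\tau)}{\sigma(\tau)}\to-\zeta_\infty+\zeta_\infty(1-\gamma)\frac{e^{\gamma y}-1}{\gamma}\quad\text{in }L^1_{\rm loc}(\mathbb R).$$
The left side is monotone in $y$ and the limit is continuous, so the convergence is pointwise. Subtract the value at $y=0$ and apply (F3). ∎

The last lemma concerns the RCTS. Take $(b,c)=(2,3)$, so that $J_i=A_i/t^i$ and $\theta=3+R$. For a compatible pair $(t,\alpha)$, put
$$P=J_1/J_2,\qquad f=J_2/\alpha,\qquad d=\dot R/R=R+1-P .$$
The first three moments of $Y_\alpha/t-1$ are $fP$, $2f$ and $6f/R$. Therefore
$$\mathrm{RCTS}(\alpha)=\Sigma(R,P,f):=\frac{1+f(3P+6+6/R)}{(2f-f^2P^2)^{3/2}}.\tag{7}$$
Let $R_0=\theta_0-3$ and $f_\theta=1/((\theta-1)(\theta-2))$.

**Lemma 6** *(i) The minimum of $\Sigma(R,R+1,\cdot)$ is attained at $f_\theta$ and equals $\rho(\theta)$. The function $\Gamma(R,d)=\min_f\Sigma(R,R+1-d,f)$ is smooth near $(R_0,0)$, and*
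$$-\partial_d\Gamma(R_0,0)=\partial_P\Sigma(R_0,R_0+1,f_{\theta_0})=\kappa:=\frac{3\rho_*(\theta_0^2-2\theta_0-1)}{\theta_0(\theta_0-1)(\theta_0-2)}.$$

*(ii) For each $M<\infty$, there is $C$, depending only on $M$, such that every compatible pair with $\mathrm{RCTS}(\alpha)\le M$ satisfies*
$$R\le C,\qquad 2R/3\le P\le CR,\qquad 1/C\le fR^2\le C .$$

*(iii) For each $\delta>0$, there is $\delta_1>0$, depending only on $M$ and $\delta$, such that $d\ge\delta_1$ at every such pair with $\rho(\theta)\ge M+\delta$.*

**Proof.** (i) By (7), $\log\Sigma$ has a positive second derivative in $\log f$ on $0<f<2/P^2$. At $P=\theta-2$ and $f=f_\theta$, the numerator in (7) equals $\theta/(\theta-3)$ and $2-fP^2=\theta/(\theta-1)$. So $\Sigma=\rho(\theta)$ there, and
$$\frac{\partial\log\Sigma}{\partial\log f}=\frac3\theta-\frac32+\frac{3(\theta-2)}{2\theta}=0,\qquad\frac{\partial\log\Sigma}{\partial P}=\frac{3(\theta-3)}{\theta(\theta-1)(\theta-2)}+\frac3\theta .$$
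The claims follow from convexity and the implicit function theorem.

(ii) From (7), $M(2f)^{3/2}\ge\max(1,6f/R)$, so $f$ and $fR^2$ are bounded below by positive constants. The Cauchy–Schwarz inequality gives $P\ge2R/3$. Together with $fP^2<2$, this yields the remaining bounds.

(iii) The function $\Sigma$ increases with $P$. By (i), $d\le0$ therefore implies $\Sigma\ge\rho(\theta)$. If $R\le1/(2C)$, then $d\ge1/2$. The triples $(R,P,f)$ with $R\ge1/(2C)$ which satisfy the bounds in (ii), $\Sigma\le M$ and $\rho(\theta)\ge M+\delta$ form a compact set. On this set, $d$ is continuous and positive. ∎

### 6.2 Proofs of main results

The second assertions of Theorems 1 and 2 follow from the first ones by continuity of the defects.

**Proof of Theorem 1.** If $y^*<\infty$, then $q$ is slowly varying, so assume $y^*=\infty$. If $D_3\le0$ near $0$, Lemma 2(i) shows that $R$ is eventually nondecreasing, and Lemma 2(ii) concludes.

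Suppose $D_3\ge0$ near $0$. Then $g<1/c$, and $\Phi_3$ is eventually nondecreasing by Lemma 3. If $\Phi_3\to\infty$, then $w\to\infty$ and $(\log m_c)'=1-\xi^c/w\to1$. This contradicts Hölder's inequality $m_c\le(\mathbb EY^{c+\varepsilon}/\alpha)^{c/(c+\varepsilon)}$. So $\Phi_3$ converges, and $(u,w)$ is bounded, hence Lipschitz in $\tau$ by (4).

Thus $D_3$ is uniformly continuous in $\tau$. It is integrable at infinity by Lemma 3, so $D_3\to0$. Every limit point of $(g,w)$ is therefore of the form $(\gamma,w_P(\gamma))$ with $\gamma\in[0,1/c)$, and satisfies $\Phi_3(\gamma,w_P(\gamma))=\lim\Phi_3$. For $0<\gamma<1/c$,
$$\frac{d}{d\gamma}\Phi_3(\gamma,w_P(\gamma))=c(1-b\gamma)^{c/b}\big(w_P(\gamma)-(1-\gamma)^{c-1}\big)\left(\frac1{1-c\gamma}-\frac1{1-b\gamma}\right)>0 .$$
Hence the limit point is unique, and $u\to u_P(\gamma)$.

Let $\tau_n\to\infty$. The functions $y\mapsto q(\tau_n+y)/m_1(\tau_n)$ and $y\mapsto m_1(\tau_n+y)/m_1(\tau_n)$ are monotone and bounded by $e^{|y|}$, and the second is at least $e^{-|y|}$. By Helly's theorem, both converge pointwise along a subsequence. So $\xi(\tau_n+\cdot)$ converges to some function $\xi_\infty$.

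Let $\mathcal U_\infty$ be the function $\mathcal U$ of (4) with $u=u_P(\gamma)$. The increments of $u$ tend to zero, so dominated convergence gives $\mathcal U_\infty(\xi_\infty)=0$ a.e. As $\mathcal U_\infty$ is strictly increasing on $[0,1]$, we get $\xi_\infty=1-\gamma$ a.e. Since $(\log m_1)'=1-\xi$, the second limit above is $e^{\gamma y}$. The first is then $(1-\gamma)e^{\gamma y}$ almost everywhere, and everywhere by monotonicity. The sequence $(\tau_n)$ being arbitrary, $q(\tau+y)/q(\tau)\to e^{\gamma y}$. ∎

**Proof of Theorem 2.** Two cases are considered.

– *Case $D_4\ge0$ near $0$.* By Lemma 4, $T$ is nondecreasing near $y^*$. The derivative of $\chi=A_4/A_3$ equals $T-1$, so it tends to some $\eta\in(-1/4,\infty]$.

Suppose $\eta=\infty$. Then $y^*=\infty$, because $0<\chi(t)\le y^*-t$. Moreover $\chi(t)/t\to\infty$, so $A_4$ is slowly varying. But (A.2) gives $A_4(t)=O(t^{-\varepsilon})$. Hence $\eta$ is finite, and (F4) yields
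$$A_4(t+y\chi(t))/A_4(t)\to(1+\eta y)^{-1/\eta}.$$
When convex functions converge on an open interval to a differentiable function, their one-sided derivatives converge too. Applying this to $A_4,A_3,A_2,A_1$ in turn gives
$$\frac{\chi^4(t)\,\bar F(t+y\chi(t))}{A_4(t)}\to(1+\eta)(1+2\eta)(1+3\eta)(1+\eta y)^{-1/\eta-4}.$$
Dividing by the value at $y=0$ and using (F3), we get $F\in\mathrm{MDA}(\gamma)$ with $\gamma=\eta/(1+4\eta)<1/4$.

– *Case $D_4\le0$ near $0$.* By (6), $\Phi_4$ is eventually nonincreasing. Suppose that it tends to $-\infty$. Then $\zeta\to\infty$, $s\to-\infty$ and $z\ge z_0\to\infty$. By (5), $(\log\sigma)'\to-\infty$ and eventually $m_1'\le-\sigma'$. Since $m_1\to y^*$, it follows that, for every $N$, eventually $y^*-m_1\le\sigma\le\alpha^N$. In particular $y^*<\infty$, and Jensen's inequality gives
$$\mathbb E(y^*-Y)^{-\varepsilon}\ge\alpha\,(y^*-m_1)^{-\varepsilon}\ge\alpha^{1-N\varepsilon}.$$
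For $N>1/\varepsilon$, this contradicts (A.2). So $\Phi_4$ converges.

We next show that $(s,k)$ is bounded. For large $\zeta$, the condition $D_4\le0$ means $k\le k_P(\zeta)\sim\zeta^2/2$, whence
$$\Phi_4\le3^{4/3}\zeta^{14/3}\left(\tfrac12-\tfrac47+o(1)\right).$$
Thus $\zeta$ is bounded above, and so is $(3\zeta^2-1)^{4/3}k$. As $k\ge s^2$ and $(3\zeta^2-1)^{4/3}s_P^2(\zeta)\to\infty$ when $\zeta\downarrow1/\sqrt3$, the variable $\zeta$ stays away from $1/\sqrt3$. Hence $(s,k)$ is bounded.

By (6), both $|D_4|$ and $(z-\zeta)^4$ are now integrable at infinity. By (5),
$$|s'|+|k'|\le C\big(|D_4|+|z-\zeta|+(z-\zeta)^4\big).$$
The oscillation of $(s,k)$, and thus of $D_4$, on $[\tau,\tau+1]$ therefore tends to zero. It follows that $D_4\to0$.

The limit points of $(\zeta,k)$ form a compact connected subset of the graph of $k_P$, on which $\Phi_4$ is constant. The derivative of $\Phi_4(\zeta,k_P(\zeta))$ is $(3\zeta^2-1)^{4/3}$ times
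$$\frac{dk_P}{d\zeta}+\frac{8(\zeta k_P-\zeta^3-s_P)}{3\zeta^2-1}.$$
This rational function has a double pole at $1/\sqrt2$, so it vanishes on no interval. The limit set is thus a single point, and Lemma 5(ii) concludes. ∎

**Proof of Proposition 1.** In both examples, the normalized vector of tail moments has the form $\mathbf m+\varepsilon\mathbf v(\tau)+O(\varepsilon^2)$ uniformly in $\tau$. Here $\mathbf m$ is a Pareto (respectively GP) moment vector, and $\mathbf v$ is continuous and periodic. The parameters of a matching law are smooth functions of the first two (respectively three) moments. A match at $\tau$ would therefore put $\mathbf v(\tau)$ within $O(\varepsilon)$ of the tangent space of the family at $\mathbf m$. By compactness, it suffices to show that $\mathbf v(\tau)$ never belongs to that space, and then to take $\varepsilon>0$ small.

(i) Let $q(\tau)=\exp(\gamma\tau+\varepsilon\cos\tau)$, with $\varepsilon<\gamma$ and $1/\gamma$ larger than the four orders. It is not regularly varying, since $q(\tau+\pi)/q(\tau)$ has no limit. With $l=1-r\gamma$,
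$$e^{-r\gamma\tau}m_r=\frac1l+\varepsilon r\,\frac{l\cos\tau-\sin\tau}{l^2+1}+O(\varepsilon^2).$$
The tangent space is spanned by the vectors $(r/l)_r$ and $(r/l^2)_r$. Membership would mean that $l^2(l\cos\tau-\sin\tau)=(Al+B)(l^2+1)$ for some constants $A,B$ and four values of $l$, hence identically. This forces $A=B=0$ and $\cos\tau=\sin\tau=0$, which is impossible.

(ii) Let $q(\tau)=1+\tau+\varepsilon\cos\tau$. Then (A.2) holds. The ratio $(q(\tau+\pi)-q(\tau))/(q(\tau+2\pi)-q(\tau))$ has no limit, so $F$ is in no domain of attraction by (F3). With $\varpi=1/(1-i)$,
$$\mathbb E(Y_\alpha-1-\tau)^j/j!=1+\varepsilon\,\mathrm{Re}(e^{i\tau}\varpi^j)+O(\varepsilon^2),\qquad j=1,\dots,5 .$$
In these coordinates, the tangent space at the exponential law is spanned by $1$, $j$ and $j(j+1)$, whose third differences in $j$ vanish. The third differences of $\mathbf v(\tau)$ are $\mathrm{Re}(e^{i\tau}\varpi^j(\varpi-1)^3)$ for $j=1,2$. They cannot both vanish, as $\varpi$ is not real. ∎

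**Proof of Corollary 1.** The claim is clear if the defect vanishes along a sequence $\alpha_n\to0$. Otherwise the defect keeps its sign. By Theorem 1 and (F1), $(u,w)$ then converges to $(u_P(\gamma),w_P(\gamma))$ for some $\gamma\in[0,1/c)$. By Theorem 2, (F3) and dominated convergence, $(s,k)$ converges to a GP point. The continuity of $\Psi$ concludes in both cases. ∎

**Proof of Theorem 3.** Assume $M_0<\infty$. Then $y^*=\infty$, since otherwise the tail variance would tend to zero while $m_3\to(y^*)^3$. Fix $M>M_0$ and $\delta>0$, and consider the interval $I=\{\theta:\rho(\theta)<M+\delta\}$.

By Lemma 6, for large $t$, $R(t)$ is bounded and $\dot R/R\ge\delta_1$ whenever $\theta(t)\notin I$. If $I$ were empty, or if $\theta(t)\ge\sup I$ for some large $t$, then $R$ would tend to infinity. So $I$ is nonempty, and $\theta(t)$ enters $I$ and never leaves it. Letting $M\downarrow M_0$ and $\delta\downarrow0$, we find that all limit points of $\theta(t)$ belong to $\{\rho\le M_0\}$.

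In particular $M_0\ge\rho_*$. If equality holds, then $\theta(t)\to\theta_0$ and Lemma 2(ii) applies. The converse follows from (F1). This proves (i).

For (ii), take $t=q(\alpha)$. By Lemma 6(ii),
$$\log\alpha=\log(R^3J_3)-\log(fR^2)=\log(R^3J_3)+O(1).\tag{8}$$
Since $\log R$ is eventually bounded and $\dot J_3=-\theta J_3$, all limit points of $\log(1/\alpha)/\log q(\alpha)$ belong to $[1/\gamma_+,1/\gamma_-]$. ∎

**Proof of Theorem 4.** Let $2\mu$ be the second derivative of $\rho$ at $\theta_0$. By (1) and Lemma 6(i),
$$\mu=\frac{3\rho_*(3\theta_0^2-10\theta_0+5)}{2\theta_0(\theta_0-1)(\theta_0-2)(\theta_0-3)},\qquad\frac{\theta_0^2\kappa^2}{R_0^2\,\mu}=\rho_*\Lambda .$$

*Lower bound.* Suppose $\mathrm{RCTS}\le M<\rho_*$ on $[\alpha_0e^{-L},\alpha_0]$, and let $t_0=q(\alpha_0)$ and $t_1=q(\alpha_0e^{-L})$. Finiteness of the RCTS gives $t_1<y^*$, and every $t\in[t_0,t_1]$ is compatible with some level of the range. By Lemma 6(iii), $d>0$ on $[t_0,t_1]$. Below, the constants of Lemma 6 are those associated with the bound $\rho_*$, so they depend neither on $M$ nor on the law.

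The derivative of $\log(R^3J_3)$ in $\log t$ is $3d-\theta=2R-3P$. Using (8) at both ends of the range,
$$L=\int_{R(t_0)}^{R(t_1)}\frac{3P-2R}{R\,d}\;\mathrm dR+O(1).$$
Fix $\varepsilon\in(0,\mu)$. For any $\delta>0$, Lemma 6(ii) and (iii) show that the part $|R-R_0|\ge\delta$ contributes at most a constant $C_\delta$.

If $\delta$ and $\rho_*-M$ are small enough, then on the part $|R-R_0|<\delta$,
$$(\kappa+\varepsilon)\,d\ge\rho(\theta)-M\ge\rho_*-M+(\mu-\varepsilon)(R-R_0)^2 .$$
Indeed, for $d$ in a fixed neighbourhood of $0$, the first inequality follows from $M\ge\Gamma(R,d)\ge\rho(\theta)-(\kappa+\varepsilon)d$. For larger $d$, it holds because $\rho(\theta)-M$ is small. Since $3P-2R\le\theta$, we obtain
$$L\le C_\delta+O(1)+\frac{\theta_0+\delta}{R_0-\delta}\cdot\frac{\pi(\kappa+\varepsilon)}{\sqrt{(\rho_*-M)(\mu-\varepsilon)}} .$$
Hence $L^2(\rho_*-M)\le\pi^2\rho_*\Lambda+o(1)$ as $M\uparrow\rho_*$, uniformly over laws and ranges. For large $L$, this excludes $M=\rho_*(1-(1+\varepsilon)\pi^2\Lambda/L^2)$, which gives the lower bound on $r(L)$.

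*Upper bound.* Fix $\nu\in(0,\pi)$. Let $\varphi$ be a smooth compactly supported function equal to $\frac{\kappa\nu}{R_0\mu}\tan(\nu(y-\frac12))$ on $[0,1]$. On this interval,
$$\mu\varphi^2-\frac{\kappa}{R_0}\,\partial_y\varphi=-\frac{\kappa^2\nu^2}{R_0^2\,\mu}.\tag{9}$$
For large $N$ and $t\ge1$, define
$$R=R_0+\frac1N\varphi\Big(\frac{\log t}N\Big),\qquad P=1+R-\frac{\dot R}R,\qquad Q=1+P-\frac{\dot P}P,$$
$$J_3=C\exp\Big(-\int_1^t(3+R(y))\frac{dy}y\Big),\qquad J_2=RJ_3,\qquad J_1=PJ_2,\qquad\bar F=QJ_1,$$
with $C$ chosen so that $\bar F(1)=1$. The derivative of $\log\bar F$ in $\log t$ is $-\theta_0+O(1/N)$. So $\bar F$ is a survival function with a finite third moment. The $J_i$ satisfy (3) and $t^iJ_i\to0$, so they are the functions associated with this law.

At $\alpha=\bar F(t)$, uniformly in $t$,
$$d=\frac{\partial_y\varphi}{R_0N^2}+O(N^{-3}),\qquad f=\frac1{PQ}=f_\theta+O(N^{-2}).$$
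By Lemma 6(i), a Taylor expansion of (7), and (9), for $1\le\log t\le N$,
$$\mathrm{RCTS}(\alpha)=\rho(\theta)-\kappa d+O(N^{-3})=\rho_*-\frac{\kappa^2\nu^2}{R_0^2\,\mu N^2}+O(N^{-3}).$$
These levels span a logarithmic length $\theta_0N+O(1)$. Choosing $N=L/\theta_0+O(1)$ so that this length is at least $L$, we get $r(L)\le\rho_*(1-(\nu^2\Lambda+o(1))/L^2)$. It remains to let $\nu\uparrow\pi$. ∎

**Proof of Theorem 5.** If $F\in\mathrm{MDA}(\gamma_1)$, then $k\to k_*$ by (F3) and dominated convergence. It remains to show that $\limsup k\le k_*$ implies $F\in\mathrm{MDA}(\gamma_1)$.

Under this assumption, $(s,k)$ is bounded by Pearson's inequality. Let $p_*$ be the GP point of index $\gamma_1$ in the $(s,k)$ plane, and $\mathcal B_\delta$ the open ball of radius $\delta$ around it. On the compact set $\{1+s^2\le k\le k_*\}$, the defect $D_4$ is negative except at $p_*$. Moreover $|s'|+|k'|\le C(1+z^4)$ by (5). Hence (6) provides, for each $\delta>0$, a constant $c_\delta>0$ such that, for almost all large $\tau$,
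$$(s,k)\notin\mathcal B_\delta\ \Longrightarrow\ \Phi_4'\le-c_\delta\,(1+|s'|+|k'|).$$
Since $\Phi_4$ is bounded, the path visits each $\mathcal B_\delta$ at arbitrarily late times.

Suppose that, for some $\delta_0>0$, it also lies outside $\mathcal B_{2\delta_0}$ at arbitrarily late times. For each $\delta<\delta_0$, it then makes arbitrarily late excursions which start and end on $\partial\mathcal B_\delta$, avoid $\mathcal B_\delta$, and travel a length at least $\delta_0$ outside $\mathcal B_{\delta_0}$. Along such an excursion, $\Phi_4$ decreases by at least $c_{\delta_0}\delta_0$. For small $\delta$, this contradicts the continuity of $\Phi_4$ at $p_*$. Therefore $(s,k)\to p_*$, and Lemma 5(ii) concludes. ∎
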